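# The Statistical Price of Correcting Differential Feature Under-reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

When agency records omit services obtained elsewhere, and the omissions look like true zeros, a risk model selects demographic groups at different rates than it would on complete data. Akpinar, Lipton and Chouldechova call the difference the excess selection rate. Their corrections treat one feature and carry no guarantee on this rate. We determine how far excess selection can be reduced using $n$ records with any number of under-reported features. Suppose that entries are reported independently, with known probabilities of at least $m$. Suppose also that, given an arbitrary unobserved type of the individual, the true features are independent and nonzero with probability at most $\rho<1$. For additive risk scores, the minimax excess selection rate is $n^{-\theta/2}$ up to logarithmic factors, where
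$$\theta=\frac{m(1-\rho)}{1-\rho m}.$$
The upper bound is attained by an explicit procedure. It depends on neither the dimension nor the weights of the score, and it needs no margin condition. Without $\rho<1$, or without additivity, no dimension-free polynomial rate exists. For linear outcomes, the score and the reporting rates can themselves be learned under a rank condition.

## 1 Introduction

Agencies that screen for child maltreatment, fraud or health risk rank individuals by a score and act on the top of the list. The score is computed from the agency's own records. A hospital stay paid for by public insurance enters these records, while the same stay paid for privately leaves a zero. Eubanks [9] argued that this exposes poor families to disproportionate scrutiny.

Akpinar, Lipton and Chouldechova [2] formalized the concern as *differential feature under-reporting*. They measured its effect by comparing each group's selection rate with its rate on complete data. For one affected feature, they analyzed the sign of this excess and proposed an augmented loss and an imputation rule, which reduced it in experiments. It remained open whether excess selection can be removed, and how much data this takes when many features are affected. Applying the augmented loss to all $d$ features gives weights of total size up to $(2/m-1)^d$, which suggests a cost exponential in $d$.

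We show that the cost is polynomial and independent of $d$, and we find its exact exponent. First, we describe a nonparametric class of populations in which no single recorded event is certain to occur. We then prove matching upper and lower bounds: in the worst case, $n$ under-reported records are worth $n^\theta$ complete ones. For rare events, $\theta$ is approximately the reporting rate $m$. The method behind the upper bound embeds the augmented loss in an analytic family of complex-valued corrections. Its analysis rests on a dimension-free bound for the mass that a complex product measure gives to a halfspace. Lastly, we treat unknown scores and reporting rates.

## 2 Background and related work

**Under-reporting and identification.** Adams et al. [1] give conditions that identify a model with one under-reported binary exposure. Zhou et al. [21] show that the clean distribution is identified when reporting rates are known, and that the rates are not identified in general. Neither work bounds the sample size needed to recover selection rates.

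**Learning with erased features.** Coefficients can be estimated at parametric rates under random erasures, in both linear [14] and logistic regression [18]. Distribution-free learning of halfspaces with margin $\gamma$ takes $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ erased samples [12]. Our problem remains after the model has been learned, because selection rates depend on the *distribution* of the complete-data score.

**Deconvolution and population recovery.** The closest results concern a single probability, such as that of one string under erasures [15, 16], or the number of unseen species [17]. Their rates are parametric once half of the data is retained. We borrow from this work the use of a conformal map and a three-lines argument. Our target is the entire distribution function of an arbitrarily weighted score, and its rate is slower than parametric for every $m<1$.

For threshold probabilities of a binomial mixing law, more individuals improve the resolution only logarithmically [13]. In one-dimensional deconvolution, smoothness of the signal can offset supersmooth noise [3], and the condition $\rho<1$ plays a similar role here. Those results do not apply directly, since masking noise has a different, unknown distribution for each individual.

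**Techniques.** Adding noise and extrapolating back is the idea of SIMEX [4]. Our extrapolation is a Carleman-type contour formula, tuned by Lepski's method. Boundedness of the convolution powers of one complex sequence is classical [20, 7]. Lemma 6 allows a different real dilation in every factor, and to our knowledge it is new. Its proof combines Esseen's concentration argument [8], dissociated sets as used in inverse Littlewood–Offord theory [19], and Cramer's rule.

## 3 Problem setup

**Setting.** An individual has fully observed attributes $W$, true features $Z\in\mathbb R^d$ and an outcome $Y$. The attributes include a group $G\in\{0,1\}$ with shares $r_g=P(G=g)>0$. As in [2], we observe $X=Z\odot\xi$ and never see $\xi$. Given $W$, the $\xi_j\sim\mathrm{Bern}(m_j(W))$ are independent of each other and of $(Z,Y)$. We assume $m_j(W)\ge m$ for some $m\in(0,1)$.

The complete-data risk score is *additive*:
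$$S=f_0(W)+\sum_{j=1}^d f_j(W,Z_j),\qquad f_j(w,0)=0 .$$
The $f_j$ are arbitrary measurable functions. Since only the ranking matters, this covers linear, logistic and generalized additive models. A coordinate $Z_j$ may also be a block of features that is hidden as a whole. Until the end of Section 5, the score and the reporting rates are given.

**Uncertain features.** Under-reporting differs from ordinary missingness because a zero can be genuine. We quantify this as follows.

**Definition 1 ($\rho$-uncertain population).** A population is *$\rho$-uncertain* if there is a latent type $U$ such that, given $(U,W)$, the features $Z_j$ are independent and $P(Z_j\ne0\mid U,W)\le\rho$.

The type may have any dimension and any distribution, so features can be strongly correlated and can differ across groups. Latent class and item response models qualify when their event probabilities are at most $\rho$. Every population is $1$-uncertain.

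**Excess selection rates.** At a budget $C\in[0,1]$, the *oracle* selects the share $C$ of the population with the highest $S$, breaking ties at random. Let $t_g(C)$ be the probability of belonging to group $g$ and being selected by the oracle. A *rule* $\phi(W,X)\in[0,1]$ gives the probability of selecting an observed record. A *procedure* maps $n$ independent records to a rule for each budget.

**Definition 2 (Excess selection rate, after [2]).** The excess selection rate of a rule $\phi$ is
$$\Delta(g,C)=\mathbb E[\phi(W,X)\mid G=g]-t_g(C)/r_g .$$

Accurate prediction does not make $\Delta$ small. Let $S=Z_1\sim\mathrm{Bern}(\rho)$ in both groups, with reporting rates $m$ and $1$. At small budgets, ranking by $\mathbb E[S\mid X,G]$ selects only records with $X_1=1$. This ranking is the optimal imputation of [2]. It selects the groups in the ratio $m:1$, whereas the oracle selects them equally.

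## 4 Limits on removing excess selection

**The minimax rate.** Throughout, $\theta=m(1-\rho)/(1-\rho m)$. Proofs are in Appendix B.

**Theorem 3 (Upper bound).** *Let $m,\rho\in(0,1)$ and $n\ge n_0(m,\rho)$. For every $d$, every additive score and every $\rho$-uncertain population, the procedure of Section 5 satisfies*
$$\sup_{C\in[0,1]}\ \max_g\ r_g\,|\Delta(g,C)|\le 7e^{1/m}\,n^{-\theta/2}\log^4 n$$
*with probability at least $1-1/n$. The procedure uses neither outcomes nor the value of $\rho$.*

**Theorem 4 (Lower bound).** *Fix $m,C,r_0\in(0,1)$ and $\rho\in(0,1]$. Let group $0$ have reporting rate $m$ and let group $1$ be fully reported. There is $c>0$ such that the following holds for all large $n$ and all $d\ge3\log^3n$. There are a linear score and two $\rho$-uncertain populations, with binary features, binary outcomes and $\mathbb E[Y\mid W,Z]=S$, such that every procedure using $n$ labeled records has*
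$$\mathbb E|\Delta(1,C)|\ge c\,n^{-\theta/2}\log^{-2}n$$
*in at least one of them.*

Reducing excess selection to $\varepsilon$ therefore takes $\varepsilon^{-2/\theta}$ records in the worst case, up to logarithms. For rare events this is about $\varepsilon^{-4}$ when half of the events are reported, and about $\varepsilon^{-8}$ when a quarter are.

The exponent has a direct meaning. If $Z_j\sim\mathrm{Bern}(\rho)$ is reported at rate $m$, then $\theta$ is the squared correlation between $Z_j$ and $X_j$. Measurement error theory calls this the reliability of the feature.

**The role of the assumptions.** At $\rho=1$ we have $\theta=0$, so Theorem 4 rules out any dimension-free polynomial rate for unrestricted populations. A fixed number of exceptions is harmless, however. Theorem 3 still holds if each type has at most $k$ features that violate the bound $\rho$, with $n_0$ depending also on $k$. Additivity cannot be dropped either.

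**Proposition 5 (Unrestricted scores).** *Fix $m,\rho,C,r_0\in(0,1)$, with reporting rates as in Theorem 4. There is $c>0$ such that, for all large $d$, some score $S=f(W,Z)$ and two $\rho$-uncertain populations have the following property. Every procedure using $n\le e^{cd}$ records with labels $Y\sim\mathrm{Bern}(S)$ has $\mathbb E|\Delta(1,C)|\ge c$ in at least one of them.*

**Take-away.** For additive scores and uncertain features, under-reported records suffice to restore the group selection rates of complete data, however many features are affected. The price is a smaller power of the sample size, and no method avoids it.

## 5 Solution approach

We estimate $F_g(y)=P(S\le y,G=g)$, read off the oracle's group quotas, and fill these quotas using the observed records.

**A family of augmented weights.** For $p>0$ and complex $s$ with $\operatorname{Re}s>0$, define weights on the nonnegative integers by
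$$\mu_{p,s}(0)=1-\frac{2p}{s+1},\qquad \mu_{p,s}(k)=\frac{4p}{(s+1)^2}\Big(\frac{s-1}{s+1}\Big)^{k-1}\quad(k\ge1).$$
They sum to one. For any such sequence $\mu$ and any real $v$, let $\mu^v$ be its image under $k\mapsto kv$, so that $\mu^0=\delta_0$. The weights are affine in $p$, which gives
$$\mathbb E\,\mu_{p,s}^{\eta v}=\mu_{qp,s}^{v}\qquad\text{for }\eta\sim\mathrm{Bern}(q).\tag{1}$$
To a record $(w,x)$ we attach the complex measure
$$\nu_s^{w,x}=\delta_{f_0(w)}*\mu_{1/m_1(w),\,s}^{f_1(w,x_1)}*\cdots*\mu_{1/m_d(w),\,s}^{f_d(w,x_d)} .$$

At $s=1$, each recorded contribution is kept with weight $1/m_j$ and deleted with weight $1-1/m_j$. This is the augmented loss of [2], applied to every coordinate. It is unbiased for the law of $S$, but can be exponentially large. For real $s\ge2/m$, the measure is a probability distribution in which each contribution is deleted or repeated at random.

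The next lemma shows that the masses of intervals remain bounded, uniformly in $d$, at every $s$ with $\operatorname{Re}s>1/m$. Write $\hat\mu(t)=\sum_k\mu(k)e^{ikt}$. For $B\ge2$, call a complex sequence $\mu$ on the nonnegative integers *$B$-regular* if it has total mass one, its mean $\bar\mu=\sum_kk\mu(k)$ is real, and
$$\sum_k|\mu(k)|e^{k/B}\le B,\qquad |\hat\mu(t)|\le1-\frac{1-\cos t}{B}\quad(t\in\mathbb R).$$

**Lemma 6 (Halfspace bound).** *There is an absolute constant $c$ such that, for all $d$, all $B$-regular $\mu_1,\dots,\mu_d$, all real $v_1,\dots,v_d$ and all intervals $I$,*
$$\big|(\mu_1^{v_1}*\cdots*\mu_d^{v_d})(I)\big|\le cB^2\log B .$$

By (1), averaging over both the masks and the uncertain features replaces every $1/m_j$ by $\rho$. The *expected* masses are therefore bounded on the larger region $\operatorname{Re}s>\rho$. The target $s=1$ lies a fraction $(1-\rho)/(1/m-\rho)=\theta$ of the way from the line $\operatorname{Re}s=\rho$ to the line $\operatorname{Re}s=1/m$. This is the source of the exponent.

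**The procedure.** Let $\ell=\log n$. Fix in advance any ranking of observed records, with ties broken at random.

1. *Extrapolation.* For integers $1\le L\le\lceil\ell/(2/m-2)\rceil$, set $K_L(s)=e^{L(s-1)+(s-1)^2}/(s-1)$ and
$$\psi_{L,y}(w,x)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/m+2/\ell}K_L(s)\,\nu_s^{w,x}((-\infty,y])\,ds,$$
integrating upwards. This is real by conjugate symmetry. Let $\hat F^L_g(y)$ be the sample mean of $\mathbf 1\{G=g\}\psi_{L,y}(W,X)$.

2. *Tuning.* Put $\sigma_L=e^{L(1/m-1)}n^{-1/2}\ell^4$. Let $\hat L$ be the smallest $L$ with $\|\hat F^L-\hat F^{L'}\|\le4\sigma_{L'}$ for all $L'\ge L$ in the range. The norm is the supremum over $g$ and $y$.

3. *Quotas.* Let $\hat r_g$ be the sample share of group $g$. Take the running supremum of $\hat F^{\hat L}_g$, clip it to $[0,\hat r_g]$, and place any remaining mass at $+\infty$. Let $\hat t_g(C)$ be the oracle's shares under this estimated distribution.

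4. *Selection.* In group $g$, set the cutoff of the ranking at the $\lfloor n\hat t_g(C)\rfloor$-th highest sample member. Select nobody if this number is zero.

The guarantee holds for every ranking, so the ranking can be chosen for accuracy. Ranking by $\mathbb E[Y\mid W,X]$ maximizes the expected outcome of those selected among all rules with the same group rates (cf. [5]).

**Unknown scores and reporting rates.** Suppose that $\mathbb E[Y\mid W,Z]=S=\alpha^TW'+\beta^TZ$, where $W'$ consists of a constant and some fully observed features. Suppose also that the rates $m_j^g$ depend only on the group. Write $\mathbb E_g[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1\{G=g\}]$, and let $X^{(j)}$ be $X$ with entry $j$ set to zero.

**Lemma 7 (Moment identity).** *Let $\lambda_j^g=\beta_j(1/m_j^g-1)$. For bounded variables and every bounded $h$,*
$$\mathbb E_g[h(W,X)Y]=\mathbb E_g[h(W,X)(\alpha^TW'+\beta^TX)]+\sum_j\lambda_j^g\,\mathbb E_g[h(W,X^{(j)})X_j].$$

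A list of test functions $h$ thus gives a linear system $b_g=M_g\vartheta_g$ for $\vartheta_g=(\alpha,\beta,\lambda^g)$. All entries of $b_g$ and $M_g$ are observable moments. Some rank condition is needed, since a single binary feature leaves its rate unidentified. Call the problem *$D$-conditioned* if:

- $Y$, the entries of $W'$ and $Z$, and the test functions are bounded by one in absolute value;
- there are at most $D$ test functions, and each $M_g$ has full column rank with smallest singular value at least $1/D$;
- $\|\vartheta_g\|_2\le D$, every $|\beta_j|\ge1/D$, and $S$ has a density bounded by $D$.

**Corollary 8 (Estimated inputs).** *In a $D$-conditioned problem, the score and the rates can be estimated from $n$ further labeled records, given only the lower bound $m$. With these estimates, the bound of Theorem 3 holds with probability at least $1-2/n$ after adding $36m^{-1}D^5n^{-1/2}\log^2n$.*

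The added term is of lower order once $n\ge D^{10/(1-\theta)}$.

## 6 Discussion

Our results give an agency a way to weigh more records against better records. Collecting more records reduces worst-case excess selection only as $n^{-\theta/2}$. Raising the reporting rate, for instance by linking a further data source, improves the exponent itself.

The results have limits. The logarithmic factors do not match and $n_0$ is large, so the procedure establishes a rate and is not yet a practical tool. We make no claim about its running time and report no experiments. The upper bound needs independent masks across features or blocks. The lower bound concerns noisy outcomes, since an outcome equal to $S$ would reveal the oracle's quotas directly. Scores with low-order interactions between separately masked features, such as ensembles of shallow trees, lie between Theorem 3 and Proposition 5. Their rate remains open.

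## Research ethics and social impact

**Adverse impact statement.** The procedure uses group membership at decision time, which may be legally restricted. It restores group selection rates but cannot recover which individuals the oracle would select. It also preserves any unfairness in the complete-data score.

## A Summary of assumptions

| Result | Score | Features | Score and rates given | Labels used |
|---|---|---|---|---|
| Theorem 3 | additive | $\rho<1$, any $d$ | yes | no |
| Theorem 4 | linear | $\rho\le1$, $d\ge3\log^3n$ | yes | allowed |
| Proposition 5 | unrestricted | $\rho<1$, large $d$ | yes | allowed |
| Corollary 8 | linear | $\rho<1$, $D$-conditioned | no | yes |

## B Proofs

The letters $c,c'$ denote positive constants that may change between occurrences. They are absolute in the proof of Lemma 6. Elsewhere they may depend on $m$ and $\rho$, and in the lower bounds also on $C$ and $r_0$.

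### Lemma 6

Let $\nu$ be the convolution. We may assume that all $v_j\neq0$. By taking limits and differences, it suffices to bound $\nu((y,\infty))$. We split this half-line into dyadic pieces. Each piece is bounded by a concentration probability, and few pieces contribute at any one level of concentration.

*Step 1: Dyadic pieces.* Fix a smooth $\chi\ge0$ supported on $[1/2,2]$ with $\sum_{l\in\mathbb Z}\chi(2^{-l}x)=1$ for $x>0$. For a finite complex measure $\lambda$, put $a_l(\lambda)=\int\chi(2^{-l}(x-y))\,d\lambda(x)$. Then $\nu((y,\infty))=\sum_la_l(\nu)$, and Fourier inversion gives
$$|a_l(\lambda)|\le\int|\hat\chi(t)|\,|\hat\lambda(2^{-l}t)|\,dt.\tag{2}$$

Let $R=\sum_j\epsilon_jb_jv_j$, with independent uniform signs $\epsilon_j$ and $b_j\sim\mathrm{Bern}(1/B)$. Its characteristic function is $\Phi(t)=\prod_j(1-(1-\cos tv_j)/B)$, and $|\hat\nu|\le\Phi$. For a standard Cauchy variable $T$, set
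$$q_l=\mathbb E\,\Phi(2^{-l}T)=\mathbb E\,e^{-2^{-l}|R|}\in(0,1].$$
Since $|\hat\chi(t)|\le c/(1+t^2)$, (2) gives $|a_l(\nu)|\le cq_l$.

For an integer $h\ge1$, let $Q=2^{-h}$ and $J_h=\{l:Q<q_l\le2Q\}$. These sets partition $\mathbb Z$. We will show that for every $l_0\in J_h$,
$$\sum_{l\in J_h,\ l\ge l_0}|a_l(\nu)|\le cQh^3B^2\log B.\tag{3}$$
Letting $l_0$ decrease through $J_h$ and summing over $h$ then proves the lemma. After rescaling $y$ and the $v_j$, we may assume $l_0=0$. Thus $q_0>Q$.

*Step 2: There are few large weights.* Let $w_j=\min(|v_j|,1)$ and $A=\sum_jw_j^2$. By $1-x\le e^{-x}$ and convexity,
$$\Phi(t)\le\sum_j\frac{w_j^2}{A}\exp\Big(-\frac{A(1-\cos tv_j)}{Bw_j^2}\Big).$$
The density of $Tv_j$ modulo $2\pi$ is at most $\sum_{k\in\mathbb Z}e^{-|kv_j|}\le c/w_j$. Also $\int_{-\pi}^{\pi}e^{-a(1-\cos x)}dx\le c/\sqrt a$ for $a>0$. Hence $Q<q_0\le c\sqrt{B/A}$, so that
$$A\le N:=\lceil cB/Q^2\rceil .$$
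Call $j$ *large* if $|v_j|\ge1$ and *small* otherwise. There are at most $N$ large indices, and $\sum_{j\text{ small}}v_j^2\le N$.

*Step 3: The large weights have low rank.* Choose an inclusion-maximal index set $E$ such that $|\sum_{j\in E}e_jv_j|\ge1$ for every nonzero $e\in\{0,\pm1\}^E$. Let $r=|E|$ and $u=(v_j)_{j\in E}$.

Condition on all signs and on the $b_j$ with $j\notin E$. The $2^r$ possible values of $R$ are $1$-separated, and each has probability at most $(1-1/B)^r$. Therefore $Q<q_0\le4e^{-r/B}$, which gives $r\le3Bh$. By maximality, each large $j$ has a vector $z_j\in\{0,\pm1\}^r$ such that $v_j'=\langle z_j,u\rangle$ satisfies $|v_j-v'_j|\le1$.

*Step 4: Approximation.* Let $\nu'$ be the convolution of the $\mu_j^{v'_j}$ over large $j$, shifted by the real number $b=\sum_{j\text{ small}}\bar\mu_jv_j$. Regularity gives $\sum_kk|\mu_j(k)|\le B^2$ and $\sum_kk^2|\mu_j(k)|\le B^4$. So, for large and small $j$ respectively,
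$$|\hat\mu_j(tv_j)-\hat\mu_j(tv'_j)|\le B^2|t|,\qquad|\hat\mu_j(tv_j)-e^{it\bar\mu_jv_j}|\le B^4t^2v_j^2 .$$
All factors of $\hat\nu$ and $\hat\nu'$ have modulus at most one, so $|\hat\nu(t)-\hat\nu'(t)|\le B^4N(|t|+t^2)$. By (2),
$$|a_l(\nu-\nu')|\le cB^4N2^{-l}\qquad(l\ge0).\tag{4}$$

The measure $\nu'$ places the weight $\prod_j\mu_j(k_j)$ at the point $b+\langle\sum_jk_jz_j,u\rangle$, where $j$ runs over the large indices. Let $\nu''$ keep only the terms with $\sum_jk_j\le M:=\lceil B(N\log B+h)\rceil$. The discarded terms have total variation at most $e^{-M/B}B^N\le Q$. Hence
$$\sum_l|a_l(\nu'-\nu'')|\le Q.\tag{5}$$

*Step 5: Few scales are occupied.* Define the linear form $\mathcal L(z)=\langle z,(b-y,u)\rangle$ on $\mathbb R^{r+1}$. Each $x$ in the support of $\nu''$ has $x-y=\mathcal L(z)$ for some $z$ in the box $\{-M,\dots,M\}^{r+1}$.

Choose $z^{(1)},\dots,z^{(r+1)}$ successively, each minimizing $|\mathcal L|$ among the box vectors outside the span of its predecessors. The values $\lambda_i=|\mathcal L(z^{(i)})|$ are nondecreasing. For a nonzero box vector $z$, let $i$ be minimal with $z\in\operatorname{span}(z^{(1)},\dots,z^{(i)})$. Then $|\mathcal L(z)|\ge\lambda_i$. By Cramer's rule, applied to a nonsingular $i\times i$ integer submatrix, the coefficients of $z$ in this basis are at most $i!\,M^i$ in absolute value. Thus
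$$\lambda_i\le|\mathcal L(z)|\le\Lambda\lambda_i,\qquad\Lambda=((r+1)M)^{r+2}.$$
It follows that $a_l(\nu'')\ne0$ for at most $(r+1)(\log_2\Lambda+3)$ values of $l$.

*Step 6: Summation.* Consider those $l\ge0$ in $J_h$ with $a_l(\nu'')\ne0$ or $l\le\log_2(B^4N/Q)$. There are at most $cB^2h^2(h+\log B)$ of them, and each has $|a_l(\nu)|\le cQ$. By (4) and (5), all other $l\ge0$ in $J_h$ together contribute at most $cQ$. This proves (3). ∎

### Theorem 3

*Step 1: Regularity of the weights.* Let $p\in[\rho/2,1/m]$ and $\operatorname{Re}s\ge p+1/\ell$. We check that $\mu=\mu_{p,s}$ is $B$-regular with $B=35(1+|s|^2)\ell/(m\rho)$. Its generating function is
$$\sum_k\mu(k)\zeta^k=1-\frac{2p(1-\zeta)}{(1+\zeta)+s(1-\zeta)},$$
so it has mass one and mean $p$. For $\zeta=e^{it}\neq1$, the ratio $(1+\zeta)/(1-\zeta)$ is imaginary. Together with Cauchy–Schwarz, this gives
$$1-|\hat\mu(t)|^2=\frac{4p(\operatorname{Re}s-p)|1-\zeta|^2}{|(1+\zeta)+s(1-\zeta)|^2}\ge\frac{2p(\operatorname{Re}s-p)}{1+|s|^2}(1-\cos t)\ge\frac{2(1-\cos t)}B .$$
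The required bound on $|\hat\mu|$ follows from $\sqrt{1-2x}\le1-x$.

Next, put $a=\rho/(4+4|s|^2)$. Then $1-|\frac{s-1}{s+1}|^2=4\operatorname{Re}s/|s+1|^2\ge4a$, so $|\frac{s-1}{s+1}|\le e^{-2a}$. Since $1/B\le a\le1/4$,
$$\sum_k|\mu(k)|e^{k/B}\le1+2p+\frac{4pe^a}{1-e^{-a}}\le1+2p+\frac{8p}a\le B .$$

Let $H=\ell^2\log\ell$. By Lemma 6, there is $c_0\ge1$ such that every shifted convolution $\nu$ of measures $\mu^{v_j}_{p_j,s}$, with all $p_j\in[\rho/2,1/m]$, satisfies
$$|\nu(I)|\le c_0H|s|^5\qquad\text{for all intervals $I$, if }\operatorname{Re}s\ge\max_jp_j+1/\ell.\tag{6}$$
On the lines $\operatorname{Re}s=1/m+2/\ell$ and $\operatorname{Re}s=\rho+2/\ell$, for large $n$, we have $|K_L(s)|\le ce^{L(\operatorname{Re}s-1)}e^{-(\operatorname{Im}s)^2}$. Since $L\le c\ell$, (6) gives
$$|\psi_{L,y}|\le T_L:=cHe^{L(1/m-1)} .$$

*Step 2: Bias.* We may write $Z=V\odot\eta$, where the $\eta_j$ are i.i.d. $\mathrm{Bern}(\rho)$ and independent of $(W,V)$. Indeed, given $(U,W)$, draw the $V_j$ independently. With probability $P(Z_j\ne0\mid U,W)/\rho$, let $V_j$ follow the conditional law of $Z_j$ given $Z_j\ne0$, and otherwise set $V_j=0$. Only the law of $(W,Z,X)$ matters, so we may take $\xi$ independent of $(U,V,\eta)$ given $W$. By (1),
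$$\mathbb E[\nu_s^{W,X}\mid W,V]=\delta_{f_0(W)}*\mu_{\rho,s}^{f_1(W,V_1)}*\cdots*\mu_{\rho,s}^{f_d(W,V_d)} .\tag{7}$$
At $s=1$ this is the conditional law of $S$.

Let $\Psi(s)=\mathbb E[\mathbf 1\{G=g\}\nu_s^{W,X}((-\infty,y])]$, so that $\Psi(1)=F_g(y)$. We have $\|\mu_{p,s}\|_1\le1+2p+2p/\operatorname{Re}s$. So, for fixed $d$, the function $\Psi$ is holomorphic and bounded on $\operatorname{Re}s>\rho$. Fubini's theorem and the residue theorem give
$$\mathbb E\hat F^L_g(y)-F_g(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=\rho+2/\ell}K_L(s)\Psi(s)\,ds .$$
Applying (6) to (7) on this line yields
$$\|\mathbb E\hat F^L-F\|\le cHe^{-L(1-\rho)}.\tag{8}$$

If each type has up to $k$ exceptional features, condition also on $U$ and take $V_j=Z_j$ and $\eta_j=1$ for those features. Their factors in (7) have $p=1$ and total variation at most $5/\rho$. This only multiplies (8) by $(5/\rho)^k$.

*Step 3: Discretizing the threshold.* We claim that for each record, $\mathbb R$ splits into at most $\exp(c\ell^3\log\ell)$ intervals on each of which $y\mapsto\psi_{L,y}$ varies by at most $cT_L/n$.

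Fix the record and drop it from the notation. Let $s_0=1/m+1/\ell$ and $J=\lceil c_1\ell^3\rceil$, with $c_1$ chosen below. Let $z_i=(1+i/J)/m$ for $1\le i\le J$. Since $s_0+z_i\ge2/m$, each $\nu_{s_0+z_i}$ is a probability measure. Let $\pi$ be their sum, and let $\varepsilon=(4J)^{-J}/n$. Partition $\mathbb R$ into the level sets of $\lfloor\pi((-\infty,y])/\varepsilon\rfloor$. These are intervals, and there are at most $J/\varepsilon+1\le\exp(c\ell^3\log\ell)$ of them.

For $y<y'$ in one level set, define
$$h(z)=\frac{\nu_{s_0+z}((y,y'])}{c_0H(s_0+z)^5}.$$
This function is holomorphic, satisfies $|h|\le1$ on $\operatorname{Re}z\ge0$ by (6), and has $|h(z_i)|\le\varepsilon$. Let $P(z)=\prod_i\frac{z-z_i}{z+z_i}$, and let $P_i$ omit the $i$-th factor. Then $|P_i(z_i)|\ge(4J)^{-(J-1)}$. So the interpolant $\tilde h=\sum_ih(z_i)P_i/P_i(z_i)$ satisfies $|\tilde h|\le1/n$ on the half-plane.

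The function $(h-\tilde h)/P$ is bounded and holomorphic there, and its modulus is at most $2$ on the imaginary axis. By the maximum principle,
$$|h|\le1/n+2|P| .$$

If $\operatorname{Re}z=1/\ell$ and $|\operatorname{Im}z|\le\sqrt{2\ell}$, each factor of $P$ has squared modulus $1-4z_i\operatorname{Re}z/|z+z_i|^2\le1-c'/\ell^2$. For large enough $c_1$ we get $|h(z)|\le3/n$ on this segment. On the rest of the line, $|h|\le1$ and $e^{-(\operatorname{Im}z)^2}\le n^{-1}e^{-(\operatorname{Im}z)^2/2}$. Inserting both bounds into the integral for $\psi_{L,y'}-\psi_{L,y}$ proves the claim.

*Step 4: Uniform error.* The common refinement of the $n$ partitions still has at most $\exp(c\ell^3\log\ell)$ cells. Symmetrization and Massart's finite class bound give
$$\mathbb E\|\hat F^L-\mathbb E\hat F^L\|\le cT_L\sqrt{\ell^3\log\ell/n}.$$
By McDiarmid's inequality, the norm exceeds its mean by $2T_L\sqrt{\ell/n}$ with probability at most $n^{-2}$. Note that $H\sqrt{\ell^3\log\ell}=o(\ell^4)$. So for large $n$, with probability at least $1-1/(2n)$, we have $\|\hat F^L-\mathbb E\hat F^L\|\le\sigma_L$ for all $L$.

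Let $L^*=\lceil\ell/(2/m-2\rho)\rceil$, which lies in the range of the procedure. Then
$$e^{-L^*(1-\rho)}\le n^{-\theta/2},\qquad n^{-\theta/2}\ell^4\le\sigma_{L^*}\le e^{1/m}n^{-\theta/2}\ell^4 .$$
On the event above, (8) gives $\|\hat F^L-F\|\le2\sigma_L$ for every $L\ge L^*$. So $L^*$ passes the tuning test and $\hat L\le L^*$. Comparing $\hat F^{\hat L}$ with $\hat F^{L^*}$ gives
$$\|\hat F^{\hat L}-F\|\le\varepsilon_n:=6\sigma_{L^*}.$$

*Step 5: Quotas and selection.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the nested events "in group $g$ and ranked at or above a cutoff". With probability at least $1-4n^{-2}$, all their sample frequencies are within $\sqrt{\ell/n}$ of their probabilities. In particular $|\hat r_g-r_g|\le\sqrt{\ell/n}\le\varepsilon_n$. Taking running suprema and clipping therefore keeps the error at most $\varepsilon_n$.

A cutoff for $S$ is a pair $a=(y,\tau)\in[-\infty,\infty]\times[0,1]$, ordered lexicographically. It leaves the mass
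$$u_g(a)=P(S<y,G=g)+\tau P(S=y,G=g)$$
unselected in group $g$. The estimated analogue $\hat u_g$ is nondecreasing and uniformly within $\varepsilon_n$ of $u_g$.

Let $a$ and $\hat a$ be the true and estimated cutoffs at budget $C$. If $\hat a\ge a$, then $\hat u_g(\hat a)-u_g(a)\ge-\varepsilon_n$ for both groups. These two differences sum to zero, so both lie in $[-\varepsilon_n,\varepsilon_n]$. The case $\hat a\le a$ is symmetric. Hence $|\hat t_g(C)-t_g(C)|\le\varepsilon_n+\sqrt{\ell/n}$ for every $C$. The selection step adds at most $\sqrt{\ell/n}+1/n$. For large $n$ the total is at most $7\sigma_{L^*}$. ∎

### Theorem 4

*Step 1: Reduction.* Let $W$ consist of the group and a flag. Flagged individuals belong to group $0$ and make up a share $\kappa=\frac12\min(C,1-C,r_0)$ of the population. All others have $Z=0$ and a common score $s^*$, which flagged individuals never attain.

Consider two such populations $P_0,P_1$ that differ only among the flagged, and let $e_i=P_i(S>s^*\mid\text{flagged})$. The oracle's cutoff lies at $s^*$, so it selects group $1$ at rate $(C-\kappa e_i)/(1-\kappa)$. Any fixed rule selects group $1$ at the same rate in both populations. Its two values of $|\Delta(1,C)|$ therefore sum to at least $\kappa|e_1-e_0|$. If $\mathrm{TV}_n$ is the total variation distance between the laws of the two samples, every procedure has
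$$\max_i\mathbb E_i|\Delta(1,C)|\ge\tfrac12\kappa\,|e_1-e_0|\,(1-\mathrm{TV}_n).\tag{9}$$

*Step 2: Oscillations under thinning.* Let $\ell=\log n$, $a=\lceil\ell^2\rceil$, $u=\ell/(1+\ell)$ and $p=\rho m$. Let $N$ be negative binomial:
$$P(N=k)=\binom{k+a-1}{k}(1-u)^au^k .$$
Let $N_\rho\sim\mathrm{Bin}(N,\rho)$ and $N_p\sim\mathrm{Bin}(N_\rho,m)$. For $q\in\{\rho,p\}$ we have $\mathbb Ez^{N_q}=(1+q\ell(1-z))^{-a}$. Given $N_q=x$, Bayes' rule shows that $N-x$ is negative binomial with parameters $x+a$ and $u_q=u(1-q)$. Therefore
$$\big|\mathbb E[e^{i\omega N}\mid N_q=x]\big|=e^{-\tau_q(x+a)/2},\qquad\tau_q=\log\Big(1+\frac{2u_q(1-\cos\omega)}{(1-u_q)^2}\Big).\tag{10}$$

Choose $\omega$ with $2(1-\cos\omega)=p/((1-p)a)$. Then
$$\tau_p=\frac{1+O(1/\ell)}{pa},\qquad\tau_\rho=\frac{\theta\,(1+O(1/\ell))}{\rho a}.$$
The first of these gives
$$\mathbb Ee^{-\tau_pN_p}=\Big(1+\frac\ell a\big(1+O(1/\ell)\big)\Big)^{-a}\le c/n.\tag{11}$$

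The variable $N_\rho$ has mean $\rho a\ell$ and variance $O(\ell^4)$. By Chebyshev's inequality, some integer $x_*=\rho a\ell+O(\ell^2)$ has $P(N_\rho=x_*)\ge c'\ell^{-2}$. At this point $\tau_\rho(x_*+a)=\theta\ell+O(1)$. By (10), we can choose a phase $\varphi$ with
$$\mathbb E[\cos(\omega N+\varphi)\mid N_\rho=x_*]\ge c'n^{-\theta/2}.$$

Let $P_0$ be the law just described. Obtain $P_1$ by reweighting the law of $N$ with the density
$$1+\tfrac12\big(\cos(\omega N+\varphi)-\bar c\big)\in[0,2],\qquad\bar c=\mathbb E\cos(\omega N+\varphi).$$
Expectations without a subscript refer to $P_0$. By (10) and (11), $|\bar c|\le cn^{-1/2}$. Since $\theta<1$, the two probabilities of $\{N_\rho=x_*\}$ differ by at least $c'\ell^{-2}n^{-\theta/2}$. So, for some $y\in\{x_*-1,x_*\}$,
$$|P_1(N_\rho>y)-P_0(N_\rho>y)|\ge c'\ell^{-2}n^{-\theta/2}.\tag{12}$$

Finally, $\mathbb E(1+1/(2\ell))^N=2^a$. Markov's inequality gives $P(N\ge k)\le e^{-k/(5\ell)}$ for $k\ge3\ell^3$ and large $n$. Hence
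$$\mathbb E[N^2\mathbf 1\{N>d\}]\le n^{-2}.\tag{13}$$

*Step 3: The labeled observations are close.* Given $(N,N_\rho,N_p)$, let $Y$ be Bernoulli with mean $\frac14+\min(N_\rho,d)/(2d)$. The likelihood ratio of $(N_p,Y)$ is $1+\frac12(\mathbb E[\cos(\omega N+\varphi)\mid N_p,Y]-\bar c)$. Both labels have conditional probability at least $1/4$. So the $\chi^2$-divergence between the two laws of $(N_p,Y)$ satisfies
$$\chi^2\le\sum_{b\in\{0,1\}}\mathbb E\,\big|\mathbb E[e^{i\omega N}\mathbf 1\{Y=b\}\mid N_p]\big|^2\le\frac cn+\frac c{d^2}\,\mathbb E\,\big|\mathbb E[e^{i\omega N}N_\rho\mid N_p]\big|^2 .$$
Here we used (10) and (11), and we used (13) to remove the minimum.

We have $\mathbb E[N_\rho\mid N,N_p=x]=x+(N-x)(\rho-p)/(1-p)$. Differentiating the conditional generating function of $N-x$, and using $1-u_p\ge p$, gives
$$\big|\mathbb E[e^{i\omega N}N_\rho\mid N_p=x]\big|\le\Big(x+\frac{x+a}p\Big)e^{-\tau_px/2}.$$
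Now use $a\le d$, and apply (11) on $\{N_p\le d\}$ and (13) on its complement. This yields $\chi^2\le c/n$.

*Step 4: The populations.* The type of a flagged individual is a uniformly random set of $\min(N,d)$ features. Each of these equals $1$ independently with probability $\rho$, and all other features are zero. Both populations are $\rho$-uncertain. Take the linear score
$$S=\frac14+\frac1{2d}\Big(\big(y+\tfrac12\big)\mathbf 1\{\text{not flagged}\}+\sum_jZ_j\Big),\qquad Y\sim\mathrm{Bern}(S).$$
This is a valid probability, because $0\le y<d$ for large $n$.

By permutation symmetry, $(\sum_jX_j,Y)$ is sufficient for a flagged record. Without the truncation of $N$ at $d$, Step 3 bounds the Kullback–Leibler divergence between the samples by a constant. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then bounds $1-\mathrm{TV}_n$ away from zero. By (13), truncation changes each sample law by at most $2/n$ in total variation, and each probability in (12) by at most $2n^{-2}$. Inserting (12) into (9) proves the theorem. ∎

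### Proposition 5

We use two standard facts. Consider a finite memoryless channel and a codebook of $e^{Rd+O(1)}$ words of length $d$ with i.i.d. letters. Let $I$ be the mutual information between one input letter and its output.

- If $R<I$, the expected error of maximum likelihood decoding is exponentially small in $d$ [10].
- If $R>I$, the expected total variation distance between the output of a uniformly chosen codeword and the i.i.d. output law is exponentially small in $d$ [11, 6].

Let $V_1\sim\mathrm{Bern}(1/2)$, $Z_1=\eta_1V_1$ and $X_1=\xi_1Z_1$, with $\eta_1\sim\mathrm{Bern}(\rho)$ and $\xi_1\sim\mathrm{Bern}(m)$. Then $I(V_1;Z_1)-I(V_1;X_1)=I(V_1;Z_1\mid X_1)>0$. Choose $R$ strictly between the two mutual informations, and draw three codebooks of $\lceil e^{Rd}\rceil$ words each.

By the two facts and Markov's inequality, we can fix the codebooks so that the following holds when $V$ is uniform on codebook $j\in\{1,2,3\}$. A decoder $\hat\jmath(Z)$ returns $j$ except with probability $e^{-c'd}$. Moreover, the law of $X$ is within $e^{-c'd}$ of a law $Q$ that does not depend on $j$.

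Use the reduction (9) with $s^*=5/8$ and with $S=\hat\jmath(Z)/4$ for flagged individuals. Their type $V$ comes from codebook $2$ under $P_0$. Under $P_1$ it comes from codebook $1$ or $3$ with equal probability. In both cases the law of $(X,Y)$ is within $2e^{-c'd}$ of $Q\otimes\mathrm{Bern}(1/2)$. So $\mathrm{TV}_n\le4ne^{-c'd}$, while $e_1-e_0\ge1/3$ for large $d$. The claim follows from (9). ∎

### Lemma 7

We have $\mathbb E[Y\mid W,Z,\xi]=\alpha^TW'+\beta^TX+\sum_j\beta_j(1-\xi_j)Z_j$. On $\{\xi_j=0\}$ we have $X=X^{(j)}$. Within a group, $\xi_j$ is independent of $(W,Z,X^{(j)})$. Hence
$$\mathbb E_g[h(W,X)(1-\xi_j)Z_j]=(1-m_j^g)\,\mathbb E_g[h(W,X^{(j)})Z_j]=\Big(\frac1{m_j^g}-1\Big)\mathbb E_g[h(W,X^{(j)})X_j].$$
Multiplying by $\beta_j$ and summing over $j$ proves the identity. ∎

### Corollary 8

Since $r_g|\Delta|\le1$, we may assume that the added term is less than one. Let $\gamma=3\sqrt{\ell/n}$. Each $M_g$ has at most $D$ rows and columns. By Hoeffding's inequality, with probability at least $1-1/n$, all empirical entries of $M_g$ and $b_g$ are within $\gamma$ of their means. Then $\|\hat M_g-M_g\|\le D\gamma\le1/(2D)$, so the least squares solution satisfies
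$$\|\hat\vartheta_g-\vartheta_g\|_2\le2D\,\|\hat b_g-\hat M_g\vartheta_g\|_2\le4D^3\gamma\le\frac1{2D}.$$

Define $1/\hat m_j^g$ by clipping $1+\hat\lambda_j^g/\hat\beta_j$, computed from $\hat\vartheta_g$, to $[1,1/m]$. Since $|\hat\beta_j|\ge1/(2D)$,
$$|m_j^g/\hat m_j^g-1|\le\varepsilon:=8D^4\gamma/m\le1/\ell .$$
Take the estimated score from $\hat\vartheta_0$. It differs from $S$ by at most $4D^4\gamma$. By the density bound, this changes each $F_g$ by at most $4D^5\gamma$.

Condition on these estimates and run the procedure on the other sample. In (7), the parameter $\rho$ of factor $j$ becomes $p_j=\rho m_j^g/\hat m_j^g\in[\rho/2,\rho+1/\ell]$. So (6) still applies on the line $\operatorname{Re}s=\rho+2/\ell$. Steps 1–4 of the proof of Theorem 3 then hold for the population in which $\eta_j\sim\mathrm{Bern}(p_j)$. By coupling the $\eta_j$, that population is within total variation $d\varepsilon\le8D^5\gamma/m$ of the true one.

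The error $\varepsilon_n$ therefore grows by at most $12D^5\gamma/m\le36m^{-1}D^5n^{-1/2}\ell^2$. Step 5 passes this increase to $r_g|\Delta|$ unchanged. ∎
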